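# The fastest missing data for fitting broken power laws to photon counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluxes of an astrophysical source population are often modeled by a broken power law and observed through Poisson counts. Wong et al. (2014) fit this model by EM, taking as missing data the fluxes, their quantiles, or an interweaving of the two. This paper asks which missing data are fastest. It is shown that the infimum of the complete-data information, over all regular ways of generating the flux, is the Hellinger–Kantorovich metric of unbalanced optimal transport. This determines the best possible local speed of EM at every exposure.

As the exposure $A$ grows, interwoven EM needs at least of order $\sqrt A$ iterations per digit, whereas the best augmentation needs a bounded number. The optimal fraction of the error removed per iteration tends to an explicit constant between $0.564$ and $0.904$, which depends only on the ratios of adjacent slopes. An explicit augmentation also needs a bounded number of iterations, and it is asymptotically optimal for a single power law. Its missing data follow a *smoothly* broken power law whose breaks are as wide as the Poisson noise.

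## 1. Introduction

The $\log N$–$\log S$ curve of a source population records how many sources exceed each flux. It is commonly modeled as piecewise linear. Since fluxes are seen only through photon counts, fitting the model is a missing-data problem, and the speed of the EM algorithm [Dempster, Laird and Rubin (1977)] depends on what is declared missing.

Wong et al. (2014) consider two choices. The sufficient augmentation uses the fluxes, and the ancillary augmentation uses their probability integral transforms. Both can be slow. The authors therefore combine them in the interwoven EM algorithm of Baines, Meng and Xie, an analogue of the sampler of Yu and Meng (2011). They find that interweaving gains only a little over alternation, and they suspect that the threshold parameter is responsible.

Earlier work optimizes the augmentation within a prescribed family. Examples are the working parameters of Meng and van Dyk (1997), the partial noncentering surveyed by Papaspiliopoulos, Roberts and Sköld (2007), and the affine schemes of Tan (2017) for Gaussian state space models. Caprio and Johansen (2024) use Wasserstein geometry to bound the rate of EM for a given augmentation.

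In this paper we optimize over all regular ways of generating the flux, with latent variables of any dimension. We identify the optimum, show that it beats interweaving by an unbounded factor, and give a simple algorithm that comes within a constant factor of it at large exposure. To our knowledge these results are new.

Several ingredients are borrowed. The Hellinger–Kantorovich metric is due to Kondratyev, Monsaingeon and Vorotnikov (2016), Chizat et al. (2018) and Liero, Mielke and Savaré (2018). Luise and Savaré (2019) show that it dominates the Hellinger distance after heat flow, a relative of the inequality $I\preceq I_*$ below. The splitting of a derivative into reweighting and transport is familiar in gradient estimation [Parmas and Sugiyama (2021)]. Smoothly broken power laws are standard models in astrophysics [Ryde (1999)]. Here they serve only as missing data, and the fitted model keeps its sharp breaks.

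Section 2 sets up the model and the algorithms. Section 3 gives the speed limit, and Section 4 compares the algorithms with it at large exposure. Section 5 concludes, and all proofs are in the Appendix.

## 2. Background and problem specification

### 2.1. The hierarchical model

Let $X$ be the log flux and $x_j=\log\tau_j$ the log breakpoints. The number of pieces $B$ is known. The parameter is $\theta=(x_1,\dots,x_B,\beta_1,\dots,\beta_B)$, with $x_1<\dots<x_B$ and $\beta_j>0$. Put $\beta_0=0$ and $x_{B+1}=\infty$, and assume $\Delta_j=\beta_j-\beta_{j-1}\ne0$. The cumulative hazard, survival function and density of $X$ are
$$\Lambda_\theta(x)=\sum_{j=1}^B\Delta_j(x-x_j)_+,\qquad \bar F_\theta=e^{-\Lambda_\theta},\qquad f_\theta=\Lambda_\theta'\bar F_\theta .$$
We observe $n$ independent copies of $Y$, where
$$Y\mid X\sim\text{Poisson}\{\lambda(X)\},\qquad \lambda(x)=A(e^x+b_0),\qquad b_0\ge0 .$$
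This is the model of Wong et al. (2014) with a common exposure $A$ and background $Ab_0$.

Write $k_y(x)=P(Y=y\mid X=x)$ and $p_\theta(y)=\int k_yf_\theta$. Let $I$ be the Fisher information of $Y$ for $\theta$. The information in a count about its own log flux, and the noise width at the $j$th break, are
$$J(x)=\frac{Ae^{2x}}{e^x+b_0},\qquad \sigma_j=J(x_j)^{-1/2}\asymp A^{-1/2}.$$
Quantities without a subscript $\theta$ are evaluated at the true value $\theta_0$.

### 2.2. Augmentation schemes

A *scheme* consists of densities $g_\theta$ on an arbitrary measure space and maps $T_\theta$ such that $Z\sim g_\theta$ implies $T_\theta(Z)\sim f_\theta$. We set $X=T_\theta(Z)$ and treat $Z$ as missing.

A scheme may depend on $A$, but not on the observed count. Some such restriction is needed. If $Z$ is the posterior probability integral transform of $X$, then EM converges in one step, but that step is the original maximization.

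Call a scheme *regular* if, at $\theta_0$, the family $g_\theta$ is differentiable in quadratic mean with score $\xi$, and $T_\theta$ is differentiable in $L^2(g)$ with gradient $V$. The complete data $(Y,Z)$ have score $\xi+(\log k_Y)'(X)V$ and information
$$I_Z=E\{\xi\xi^T+J(X)VV^T\}.$$
Following Dempster, Laird and Rubin (1977), the *speed* of the scheme is its smallest fraction of observed information,
$$\inf_{u\ne0}\frac{u^TIu}{u^TI_Zu}.$$

In a *quantile scheme*, $Z$ is real with cumulative hazard $\Gamma_\theta$, and $T_\theta=\Lambda_\theta^{-1}\circ\Gamma_\theta$. With $h=\Gamma'$,
$$\xi=\frac{\nabla_\theta h}{h}-\nabla_\theta\Gamma,\qquad V(z)=\frac{\nabla_\theta\Gamma(z)-(\nabla_\theta\Lambda)(T(z))}{\Lambda'(T(z))}.\tag{1}$$
Call a quantile scheme *smooth* if, for $\theta$ near $\theta_0$, the function $\Gamma_\theta(z)$ is jointly smooth, $h>0$ on $\mathbb R$, and outside a compact set of $z$,
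$$\Gamma_\theta(z)=\sum_{j=1}^B\Delta_jw_j\log\{1+e^{(z-x_j)/w_j}\}.\tag{2}$$
Here the widths $1/2\ge w_1\ge\dots\ge w_B>0$ are smooth functions of $\theta$. Formula (2) is a smoothly broken power law. Smooth schemes are regular, by dominated convergence.

### 2.3. The algorithms and their rates

The sufficient algorithm SAEM uses $\Gamma_\theta=\Lambda_\theta$. This scheme is not regular, because $f_\theta$ jumps. The ancillary algorithm AAEM uses $\Gamma_\theta(z)=z$ for $z>0$. One cycle of the alternating algorithm AEM is an SAEM step followed by an AAEM step.

The interwoven algorithm IEM first takes an SAEM step from $\theta$ to $\tilde\theta$. It then applies the ancillary M-step to $Z=\Lambda_{\tilde\theta}(X)$, with $X$ still following its posterior under $\theta$. Throughout, E-steps are exact and M-steps maximize locally.

Let $\zeta=\nabla_\beta\log f$ be the slope score of the log flux, and put
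$$I_{\rm s}=E\zeta\zeta^T,\qquad P_{\rm s}=\operatorname{diag}(0,I_{\rm s}^{-1}).$$
In the ancillary scheme, $T_\theta(z)=a_j+d_jz$ on the $j$th piece. Adjacent lines are not parallel, so $(a_j,d_j)_{j\le B}$ are local coordinates for $\theta$. Let $R=\partial\theta/\partial(a,d)$, and put
$$W_j=E\{J(X)(1,Z)^T(1,Z);\ x_j<X<x_{j+1}\},\qquad P_{\rm a}=R\operatorname{diag}(W_j^{-1})R^T .$$
If $\beta_B\le1$, the mean flux is infinite and we set $W_B^{-1}=0$. In all cases $P_{\rm a}$ is proportional to $1/A$.

**Proposition 1.** *Fix $A$, and let $\hat\theta_n$ be stationary points of the likelihood with $\hat\theta_n\to\theta_0$ almost surely. Almost surely, for large $n$, each iteration below fixes $\hat\theta_n$ and is differentiable there. Its Jacobian converges to $\mathrm{Id}-PI$, with $P$ as follows.*

| Smooth scheme | SAEM | AAEM | AEM | IEM |
|---|---|---|---|---|
| $I_Z^{-1}$ | $P_{\rm s}$ | $P_{\rm a}$ | $P_{\rm s}+P_{\rm a}-P_{\rm a}IP_{\rm s}$ | $P_{\rm s}+P_{\rm a}$ |

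The speed of an algorithm is one minus the spectral radius of this limit. For smooth schemes the two definitions of speed agree.

Proposition 1 is a tool, whose purpose is to handle the jumps and the infinite mean. I have not seen the manuscript of Baines, Meng and Xie, and claim no novelty for the form of the IEM rate in regular models.

## 3. A speed limit for all augmentation schemes

Let $\mathcal H$ be the Hilbert space of locally absolutely continuous functions on $[x_1,\infty)$ with
$$\|\psi\|^2=E\{\psi(X)^2+\psi'(X)^2/J(X)\}<\infty .$$
Let $D_u\psi$ be the derivative of $E_\theta\psi(X)$ in the direction $u$. In coordinates,
$$D_{x_j}\psi=\Delta_jE\{\psi(X);X>x_j\}-\Delta_j\bar F(x_j)\psi(x_j),\qquad D_\beta\psi=E\{\zeta(X)\psi(X)\}.\tag{3}$$
These are bounded functionals on $\mathcal H$. Define the matrix $I_*$ by
$$u^TI_*u=\sup_{\|\psi\|\le1}(D_u\psi)^2 .$$

**Theorem 1.** *Let $A>0$. Every regular scheme satisfies $I_Z\succeq I_*$, and there is a sequence of smooth quantile schemes with $I_Z\to I_*$. Hence $I\preceq I_*$, and the supremum of the speed over all regular schemes is*
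$$v_*(A)=\operatorname{eig}_{\min}(I_*^{-1}I).$$

The proof also shows that
$$u^TI_*u=\min\Big\{\int(\xi^2+Jv^2)f:\ \partial_uf+(vf)'=\xi f\Big\},$$
where the constraint holds in the sense of distributions. Up to normalization, this is the Hellinger–Kantorovich metric tensor on the variance-stabilized scale $2\sqrt\lambda$.

A change of parameter can thus be carried out by reweighting sources, at cost $\xi^2$, or by moving them, at cost $Jv^2$. The sufficient scheme only reweights, and the ancillary scheme only moves. The optimum chooses the mixture separately at each flux.

## 4. Speed at large exposure

We now let $A\to\infty$ with $\theta_0$ and $b_0$ fixed. Let $f_j^-=\beta_{j-1}\bar F(x_j)$ and $f_j^+=\beta_j\bar F(x_j)$ be the one-sided densities at $x_j$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
$$c_j=\frac{\beta_j-\beta_{j-1}}{\beta_j+\beta_{j-1}},\qquad m_j=\frac{(f_j^+-f_j^-)^2}{f_j^++f_j^-},\qquad \eta(c)=2\int\frac{\phi(t)^2\,dt}{1+c\{2\Phi(t)-1\}} .$$
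Note that $c_1=1$.

### 4.1. The existing algorithms

Write $(\cdot)_{xx}$ for the breakpoint block of a matrix. The following constant does not depend on $A$:
$$\gamma=\sqrt A\ \operatorname{eig}_{\min}\big[(P_{\rm a})_{xx}\operatorname{diag}\{m_j\eta(c_j)/\sigma_j\}\big].$$

**Theorem 2.**

*(a) SAEM has speed $0$, and AAEM has speed $O(A^{-1})$.*

*(b) IEM and AEM both have speed $\{\gamma+o(1)\}A^{-1/2}$, and their speeds differ by $O(A^{-1})$. The constant $\gamma$ is positive unless $B=1$ and $\beta_1\le1$, in which case both speeds are zero.*

*(c) Every regular scheme that does not depend on $A$ has speed $O(A^{-1/2})$.*

For example, when $B=1$, $b_0=0$ and $\beta_1>1$, the speed of IEM is asymptotic to $2(\beta_1-1)\eta(1)/\sqrt{A\tau_1}$.

Part (b) supports the suspicion of Wong et al. (2014) and extends it from the threshold to every break. Near the estimate, an exact SAEM step moves no breakpoint at all.

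### 4.2. The optimal speed

**Theorem 3.** *As $A\to\infty$, $v_*(A)\to\min_j\eta(c_j)$. The function $\eta$ is even and increasing in $|c|$, with*
$$\eta(0)=\pi^{-1/2}=0.564\ldots,\qquad \eta(1)=\int\phi^2/\Phi=0.903\ldots$$

The gap between Theorems 2 and 3 has a simple source. The counts carry information of order $\sqrt A$ about a break, and it comes from the sources within a few noise widths of that break. The ancillary scheme shifts a break by moving a whole piece of the population, at a cost of order $A$. An efficient scheme moves only the nearby sources.

### 4.3. EM with a smoothly broken augmentation (SBEM)

The schemes of Theorem 1 are tuned to $\theta_0$. A scheme that needs no tuning is obtained by using (2) for all $z$, with $w_j=\sigma_j=J(x_j)^{-1/2}$. Its hazard is positive for large $A$, uniformly on compact parameter sets.

> **Algorithm 1 (SBEM).** Given the current value $\theta$:
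>
> 1. Form the posterior of each $X_i$ given $Y_i$, as in SAEM.
> 2. Set $Z_i=\Gamma_\theta^{-1}\{\Lambda_\theta(X_i)\}$.
> 3. Maximize $\sum_iE[\log g_{\theta'}(Z_i)+\log k_{Y_i}\{T_{\theta'}(Z_i)\}\mid Y_i;\theta]$ over $\theta'$.
> 4. Replace $\theta$ by the maximizer and repeat.

The integrand in step 3 has a closed form, as it does for AAEM. The only new operation is the monotone inversion in step 2.

For $|c|<1$, put $h_c(q)=1-c+2cq$, let $q_c$ solve $q^{1-c}=(1-q)^{1+c}$, and define
$$\kappa(c)=2\int_0^1\frac{q(1-q)}{h_c}\,dq+\frac2{(1-c)^2}\int_0^{q_c}\frac{q\,h_c}{1-q}\,dq+\frac2{(1+c)^2}\int_{q_c}^1\frac{(1-q)h_c}{q}\,dq.\tag{4}$$
For $c=1$, take $q_c=0$ and omit the middle term, which gives $\kappa(1)=1$.

**Theorem 4.** *The speed of SBEM converges to $\min_j\eta(c_j)/\kappa(c_j)$. This limit exceeds $1/4$ for every $B$ and $\theta_0$. For $B=1$ it equals the optimal value $\eta(1)$.*

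### 4.4. A numerical comparison

The bound $1/4$ is crude, as the values in Table 1 indicate.

**Table 1.** Limiting speeds associated with a break of contrast $c$.

| $\lvert c\rvert$ | $\to0$ | 0.5 | 0.9 | 1 |
|---|---|---|---|---|
| Optimum, $\eta$ | 0.56 | 0.60 | 0.74 | 0.90 |
| SBEM, $\eta/\kappa$ | 0.51 | 0.53 | 0.62 | 0.90 |

The third simulation setting of Wong et al. (2014) has $\beta=(0.5,1.5)$ and $A\tau=(100,500)$. With the background set to zero, the leading terms give speeds of $0.034$ for IEM, $0.53$ for SBEM and $0.60$ for the optimum. These correspond to about 67, 3.1 and 2.5 iterations per decimal digit. The figures are evaluations of the limit formulas, not simulation results.

## 5. Concluding remarks

The slow convergence of EM for well-exposed broken power laws is caused by the choice of missing data. Interweaving the two standard choices does not remove it, but smoothing each break over one noise width does. The proof of Theorem 1 uses the Poisson law only through $J$, so the same variational problem can guide the design of augmentations in other hierarchical models.

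The results are local, assume exact E-steps and a common exposure, and let $n\to\infty$ before $A\to\infty$. They do not address Monte Carlo error or distant starting values.

## Appendix: Technical details

Throughout, $C$ is a constant that may change from line to line.

### A.1. Proof of Proposition 1

**Preliminaries.** Call a function of $(\theta,y)$ *tame* if, near $\theta_0$, it is continuous in $\theta$ and bounded by $C\{\log(2+y)\}^C$. By the uniform law of large numbers, its sample average at $\hat\theta_n$ converges almost surely to its mean at $\theta_0$.

As a function of $\lambda$, $k_y$ is the Gamma$(y+1)$ density. Hence $p_\theta(y)\ge(1+y)^{-C}/C$. Also, the region $\lambda(X)\notin[y/2,2y]$ contributes an amount exponentially small in $y$ to the posterior mean of any power of $1+y+e^X$. The following are therefore tame:

- (i) posterior means of piecewise smooth functions bounded by $C(1+|x|)^C(1+ye^{-x})$;
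- (ii) $k_y(x)/p_\theta(y)$ and $k_y'(x)/p_\theta(y)$, uniformly for bounded $x$;
- (iii) posterior means of $(\log k_y)'(X)\,a(X)$, where $a$ is piecewise polynomial.

For (iii), use $\int k_y'af=-\int k_y\,d(af)$. Since $\sum_yk_y=1$, this identity also shows that (iii) has mean zero. By (ii), the function $r(x)=n^{-1}\sum_ik_{Y_i}(x)/p_{\hat\theta_n}(Y_i)$ satisfies $r\to1$ and $r'\to0$ locally uniformly.

By (i) and (ii), $\nabla^2\log p_\theta$ is tame, so the average observed information $\hat I$ tends to $I$. The matrix $I$ is nonsingular. Indeed, if $\partial_up(y)=0$ for all $y$, then the signed measure $\partial_uf$ has zero Laplace transform on the $\lambda$ scale. Thus $\partial_u\Lambda=0$, which forces $u=0$.

Let $Q(\theta'\mid\theta)$ be the E-step objective divided by $n$. Its gradient at $\theta'=\theta$ is the average observed score. Suppose that $\nabla_{\theta'}Q$ is continuously differentiable and that $H=-\nabla^2_{\theta'}Q(\hat\theta_n\mid\hat\theta_n)$ is positive definite. The implicit function theorem then gives the Jacobian $\mathrm{Id}-H^{-1}\hat I$.

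For smooth schemes and for the ancillary scheme, the complete-data score $s_{\theta'}(y,z)$ is smooth apart from jumps at the points $z=\Gamma_{\theta'}^{-1}\{\Lambda_{\theta'}(x_j')\}$, $j\ge2$. These points move smoothly with $\theta'$. The joint density of $(Y,Z)$ is continuous and piecewise smooth. Leibniz' rule therefore gives the required differentiability.

**Smooth schemes.** By (2), $g_\theta$ has exponential tails and the $\theta$-derivatives of $\log g_\theta$ grow at most polynomially. The first two $\theta$-derivatives of $T_\theta$ are piecewise bounded and are $O(e^{-z})$ as $z\to\infty$. For $z\le0$, the posterior density of $Z$ is at most $Cg_\theta$, by (ii). So $H$ is an average of tame functions. Differentiating $E_\theta s_\theta=0$ identifies its limit as $Ess^T=I_Z$.

**AAEM.** In the coordinates $(a_j,d_j)$, the matrix $H$ is block diagonal, apart from Leibniz terms proportional to $r'(x_j)\to0$. Its $j$th block is the average posterior mean of
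$$\Big\{Ae^X-\frac{y\,b_0e^X}{(e^X+b_0)^2}\Big\}(1,Z)^T(1,Z)\,1\{x_j<X<x_{j+1}\}.$$
The factor in braces has conditional mean $J(X)$. So the block tends to $W_j$ when $j<B$. The same holds for $j=B$ when $\beta_B>1$, because the envelope $C(1+y)\log^2(2+y)$ is then integrable.

If $\beta_B\le1$, the part involving $b_0$ remains tame, while $E\{e^X(u_1+u_2Z)^2;X>x_B\}=\infty$ for all $u\ne0$. Truncating $e^X$ and using compactness of the unit circle shows that the smallest eigenvalue of the last block diverges. In both cases $H^{-1}\to P_{\rm a}$ in the original coordinates.

**SAEM.** Here $Q=\int\rho\log f_{\theta'}$ up to a constant, where $\rho$ is the average posterior density under $\theta$. If $x_1'>x_1$, then $Q=-\infty$. If $x_1'<x_1$, then $\partial Q/\partial x_1'=\beta_1'>0$. For $j\ge2$,
$$\frac{\partial Q}{\partial x_j'}=\Delta_j'\int_{x_j'}^\infty\rho-\rho(x_j')\log\frac{\beta_j'}{\beta_{j-1}'} .$$
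For large $n$ and $\theta,\theta'$ near $\hat\theta_n$, the ratio $\rho/f_\theta$ is close to one on bounded sets. The derivative is therefore close to
$$\bar F(x_j)\{\Delta_j-\beta_{j-1}\log(\beta_j/\beta_{j-1})\}>0\quad\text{if }x_j'<x_j,$$
$$\bar F(x_j)\{\Delta_j-\beta_j\log(\beta_j/\beta_{j-1})\}<0\quad\text{if }x_j'>x_j .$$
Thus the M-step keeps every breakpoint. With the breakpoints kept, $Q$ is smooth and its Hessian in $\beta'$ tends to $-I_{\rm s}$. This gives $P_{\rm s}$. The chain rule then gives the entry for AEM.

**IEM.** The points $\theta$ and $\tilde\theta$ have the same breakpoints. The posterior under $\theta$ therefore has density
$$1+(\beta-\tilde\beta)^T\{\zeta(X)-E(\zeta\mid y)\}+O(|\beta-\tilde\beta|^2)$$
relative to the posterior under $\tilde\theta$. The remainder can be integrated against the score and its derivatives, since $k_y(x)$ decays doubly exponentially.

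The gradient of the second objective thus differs from the AAEM gradient at $(\theta'\mid\tilde\theta)$ by $K_n(\beta-\tilde\beta)+o(|\beta-\tilde\beta|)$ as $\theta,\theta'\to\hat\theta_n$. Here $K_n$ is the average posterior covariance of the ancillary score with $\zeta$. The difference is Lipschitz in $\theta'$ with constant $O(|\beta-\tilde\beta|)$, so the objective remains strongly concave near $\hat\theta_n$. Its maximizer satisfies
$$H(\theta'-\tilde\theta)=-\hat I(\tilde\theta-\hat\theta_n)+K_n(\beta-\tilde\beta)+o(|\theta-\hat\theta_n|).$$

By (iii), the posterior mean of the product of the two scores averages to zero. Their separate posterior means are observed scores. Hence $-K_n$ tends to the slope columns of $I$. The derivative of $\theta'-\tilde\theta$ therefore tends to $-P_{\rm a}I$, as claimed. ∎

### A.2. Proof of Theorem 1

**Lower bound.** For $\psi\in C_c^\infty(\mathbb R)$, write
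$$E_\theta\psi(X)-E\psi(X)=\int\psi(T_\theta)(g_\theta-g)+\int\{\psi(T_\theta)-\psi(T)\}g .$$
Differentiability in quadratic mean implies differentiability of $g_\theta$ in $L^1$. Hence
$$D_u\psi=E\{(u^T\xi)\psi(X)+(u^TV)\psi'(X)\}.\tag{5}$$
By the Cauchy–Schwarz inequality, $(D_u\psi)^2\le u^TI_Zu\,\|\psi\|^2$. Such $\psi$ are dense in $\mathcal H$, by truncation and mollification. So $I_Z\succeq I_*$.

**Sharpness.** Start from (2) with all $w_j=1/2$. With $L(t)=1/(1+e^{-t})$, its hazard is
$$\sum_j\beta_j\{L(2z-2x_j)-L(2z-2x_{j+1})\}>0,$$
so this is a smooth scheme. Fix a coordinate $l$ of $\theta$, and view $(\xi_l,V_l)$ as an element of $\mathcal K=L^2(g)\times L^2(J(T)g)$.

For $a\in C_c^\infty(\mathbb R)$, add $(\theta_l-\theta_{0l})\,a(z)e^{\Gamma_{\theta_0}(z)}$ to $\Gamma_\theta(z)$. The scheme remains smooth. By (1), the pair $(\xi_l,V_l)$ changes by $(a'/g,\ aT'/g)$, and the pairs for the other coordinates are unchanged.

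Let $\mathcal V$ be the closure in $\mathcal K$ of these increments. Let $(\xi^*,V^*)$ be the projection of $(\xi_l,V_l)$ onto $\mathcal V^\perp$. It is a limit of attainable pairs, so it satisfies (5). Orthogonality gives
$$\int\{\xi^*a'+J(T)V^*T'a\}\,dz=0\qquad\text{for all }a\in C_c^\infty(\mathbb R).$$
Thus, as a function of $x=T(z)$, $\xi^*$ is locally absolutely continuous with derivative $JV^*$. It follows that $\xi^*\in\mathcal H$, and (5) becomes $D_l\psi=\langle\xi^*,\psi\rangle$. So $\xi^*$ is the Riesz representer of $D_l$.

Inner products of the projected pairs in $\mathcal K$ equal those of the representers in $\mathcal H$, whose Gram matrix is $I_*$. Approximating all $2B$ projections at once gives $I_Z\to I_*$.

For a smooth scheme the observed score is the conditional mean of the complete-data score, so $I\preceq I_Z$. Hence $I\preceq I_*$, and the formula for $v_*$ follows. ∎

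### A.3. The information matrices at large exposure

**Lemma 1.** *Let $N=\operatorname{diag}(\sigma_1^{1/2},\dots,\sigma_B^{1/2},1,\dots,1)$, and let $I_{\rm SB}$ be the complete-data information of SBEM. As $A\to\infty$,*

*(a) $NIN\to\operatorname{diag}\{m_1\eta(c_1),\dots,m_B\eta(c_B),I_{\rm s}\}$;*

*(b) $NI_*N\to\operatorname{diag}\{m_1,\dots,m_B,I_{\rm s}\}$;*

*(c) $NI_{\rm SB}N\to\operatorname{diag}\{m_1\kappa(c_1),\dots,m_B\kappa(c_B),I_{\rm s}\}$.*

**Proof of (a).** Since $Y/A\to e^X+b_0$ in probability, the slope score $E(\zeta\mid Y)$ tends to $\zeta(X)$ in $L^2$. This gives the slope block.

By (3), $\sigma_j^{1/2}$ times the score for $x_j$ equals $-(f_j^+-f_j^-)U_j+O(\sigma_j^{1/2})$, where $U_j=\sigma_j^{1/2}k_Y(x_j)/p(Y)$. Put $\lambda_j=\lambda(x_j)$ and $t=(y-\lambda_j)/\sqrt{\lambda_j}$.

The density of $\lambda(X)$ is at most $C/A$, and its one-sided values at $\lambda_j$ are $f_j^\pm\sigma_j/\sqrt{\lambda_j}$. The probability $p(y)$ is the mean of this density under the Gamma$(y+1)$ law. The central limit theorem and Stirling's formula give, locally uniformly in $t$,
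$$\frac{\sigma_jk_y(x_j)}{p(y)}\to\frac{\phi(t)}{f_j^-\{1-\Phi(t)\}+f_j^+\Phi(t)}.\tag{6}$$

To dominate this ratio, consider $\lambda_j\le\lambda\le\lambda_j+\sqrt{\lambda_j}/(1+|t|)$. There the logarithmic derivative of the Poisson probability is $y/\lambda-1\ge-(1+|t|)/\sqrt{\lambda_j}$. So the probability is at least $k_y(x_j)/e$. Integrating over this interval shows that the left side of (6) is at most $C(1+|t|)$.

Now $EU_j^2$ is the mean of the left side of (6) under Poisson$(\lambda_j)$, where $t$ has unit variance. By uniform integrability, $EU_j^2\to\eta(c_j)/(f_j^++f_j^-)$.

The same bound gives $E(U_j^2;|t|>M)\le C/M$. For fixed $M$, the events $\{|t|\le M\}$ for different $j$ are eventually disjoint, and their probabilities tend to zero. Hence all cross terms vanish.

**Proof of (b).** Let $e_j(x)=\chi_j(x)e^{-|x-x_j|/\sigma_j}$. Here $\chi_j$ is a fixed smooth cutoff, equal to one near $x_j$, whose compact support contains no other break. We claim that, uniformly in $\psi\in\mathcal H$,
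$$\langle e_j,\psi\rangle=\sigma_j(f_j^++f_j^-)\psi(x_j)+O(\sigma_j^{3/2})\|\psi\|.\tag{7}$$

To the right of $x_j$, replace $f$ by $f_j^+$ and $1/J$ by $\sigma_j^2$. The relative errors are $O(|x-x_j|)$, so by Cauchy–Schwarz they contribute $O(\sigma_j^{3/2})\|\psi\|$. On this side, $\sigma_je_j'=-e_j$ up to an exponentially small term. To the same accuracy,
$$\int_{x_j}^\infty(e_j\psi+\sigma_j^2e_j'\psi')=-\sigma_j\int_{x_j}^\infty(e_j\psi)'=\sigma_j\psi(x_j).$$
The left side is treated symmetrically, and is absent when $j=1$. This proves (7).

Taking $\psi=e_j$ gives $\|e_j\|^2\sim\sigma_j(f_j^++f_j^-)$. By (3) and (7), the representer of $\sigma_j^{1/2}D_{x_j}$ is
$$-c_j\sigma_j^{-1/2}e_j+o(1)\quad\text{in }\mathcal H .$$
These representers are asymptotically orthogonal, and their squared norms tend to $m_j$. Their inner products with the slope representers vanish, because $\sigma_j^{-1/2}E(\zeta e_j)=O(\sigma_j^{1/2})$.

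For a slope direction $u$, Cauchy–Schwarz gives $u^TI_*u\le u^TI_{\rm s}u$. For the reverse inequality in the limit, take a fixed $\psi\in C_c^\infty$ close to $u^T\zeta$ in $L^2(f)$, and note that $\|\psi\|^2\to E\psi^2$.

**Proof of (c).** Put $t_j=(z-x_j)/\sigma_j$, $L_j=L(t_j)$ and $L_{B+1}=0$. Then $h=\sum_j\beta_j(L_j-L_{j+1})$.

The widths $\sigma_j$ decrease in $j$, so $L_j\ge L_{j+1}$ for $z\le x_{j+1}$. For $z>x_{j+1}$, we have $L_j-L_{j+1}\ge-e^{-(x_{j+1}-x_j)/\sigma_j}$ and $L_1\ge1/2$. Thus, for large $A$,
$$L_1/C\le h\le CL_1,\qquad L_j\le2L_1,\qquad g(z)\le Ce^{-|z|/C}.$$
In particular, the scheme is smooth. With $\epsilon(z)=\sum_j\sigma_je^{-|t_j|}$, we also have
$$\Gamma=\Lambda+O(\epsilon),\qquad \nabla_\beta\Gamma=\nabla_\beta\Lambda+O(\epsilon),\qquad T(z)=\max(z,x_1)+O(\epsilon).$$

For the slope components, (1) gives $V=O(\epsilon)$, so $E\{J|V|^2\}=O(A^{-1/2})$. Moreover, $\xi=O(1+|z|)$, $\xi\to\zeta$ almost everywhere on $z>x_1$, and $g\to f$ almost everywhere. The slope block therefore tends to $I_{\rm s}$.

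For the component $x_j$, use $d\sigma_j/dx_j=O(\sigma_j)$ in (1) to obtain
$$\xi=-\frac{\Delta_jL'(t_j)}{\sigma_jh}\{1+O(\sigma_j|t_j|)\}+O(1),$$
$$V=\frac{\Delta_j[1\{T(z)>x_j\}-L_j]}{\Lambda'(T(z))}+O\{\sigma_j(1+|t_j|)e^{-|t_j|}\}.$$
The $O(1)$ term in $\xi$ is negligible after normalization.

For fixed $t=t_j$, we have $h\to\bar h(t):=\beta_{j-1}+\Delta_jL(t)$, $e^{-\Gamma}\to\bar F(x_j)$ and $\sigma_j^2J(T)\to1$. The set $\{T>x_j\}$ is a half-line in $t$. Its endpoint tends to the root $t^*$ of $\beta_{j-1}t+\Delta_j\log(1+e^t)=0$, where $t^*=-\infty$ for $j=1$.

The bounds above, together with $\sigma_j^2J(T)\le Ce^{\sigma_j|t|}$, dominate the normalized integrands by $Ce^{-|t|/2}$. Hence $\sigma_jE(\xi^2+JV^2)$ tends to
$$\bar F(x_j)\Delta_j^2\Big\{\int\frac{L'^2}{\bar h}\,dt+\frac1{\beta_{j-1}^2}\int_{-\infty}^{t^*}L^2\bar h\,dt+\frac1{\beta_j^2}\int_{t^*}^\infty(1-L)^2\bar h\,dt\Big\},$$
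with the middle term omitted for $j=1$. The substitution $q=L(t)$ turns this into $m_j\kappa(c_j)$.

The domination also shows that each normalized breakpoint component concentrates within $O(\sigma_j)$ of $x_j$. The cross terms therefore vanish as in (a). ∎

### A.4. Proof of Theorem 2

(a) The matrix $P_{\rm s}$ is singular, so SAEM has speed zero. For AAEM, Lemma 1(a) gives
$$\operatorname{eig}_{\min}(P_{\rm a}I)\le\|P_{\rm a}\|\operatorname{eig}_{\min}(I)=O(A^{-1}).$$

(b) Put $M_0=\mathrm{Id}-I^{1/2}P_{\rm s}I^{1/2}$ and $M_1=I^{1/2}P_{\rm a}I^{1/2}$. The matrix $M_0$ has $B$ eigenvalues equal to one. Its other eigenvalues are those of $\mathrm{Id}-I_{\rm s}^{-1}I_{\beta\beta}$, which are nonnegative and tend to zero. Also $\|M_1\|=O(A^{-1/2})$.

The limiting Jacobians of IEM and AEM have the eigenvalues of $M_0-M_1$ and $M_0-M_0^{1/2}M_1M_0^{1/2}$, respectively. The two perturbations have the same compression to the unit eigenspace of $M_0$, which is $\{I^{-1/2}(w,0):w\in\mathbb R^B\}$. The spectral gap of $M_0$ tends to one. By first-order perturbation of symmetric matrices, both speeds equal
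$$\min_{w\ne0}\frac{w^T(P_{\rm a})_{xx}w}{w^T(I^{-1})_{xx}w}+O(A^{-1}).$$
By Lemma 1(a), this is $\{\gamma+o(1)\}A^{-1/2}$.

It remains to decide when $(P_{\rm a})_{xx}$ is nonsingular. This is clear if $\beta_B>1$. Otherwise, it holds exactly when the breakpoints can be moved arbitrarily while the last line $a_B+d_Bz$ stays fixed.

Let $\delta_j(z)$ be the perturbation of the $j$th line, and let $z_j=\Lambda(x_j)$. To first order,
$$\delta x_1=\delta_1(0),\qquad \Delta_j\,\delta x_j=\beta_j\delta_j(z_j)-\beta_{j-1}\delta_{j-1}(z_j)\quad(j\ge2).$$
If $B\ge2$, the values of each of the first $B-1$ lines at its two endpoints are free, so every $\delta x$ is attained. If $B=1$ and $\beta_1\le1$, then $P_{\rm a}=0$ and both algorithms have the limiting Jacobian of SAEM.

(c) If the $x_1$-component of $V$ vanished almost surely, then (5) would make $D_{x_1}$ bounded on $L^2(f)$. This is impossible, because (3) contains a point evaluation. The corresponding diagonal entry of $I_Z$ is therefore at least $A/C$, while that of $I$ is $O(\sqrt A)$. ∎

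### A.5. Proofs of Theorems 3 and 4

Both limits follow from Lemma 1, since conjugation by $N$ preserves generalized eigenvalues. The slope block contributes the eigenvalue one, and no eigenvalue exceeds one. Symmetrizing in $t$ gives
$$\eta(c)=2\int\frac{\phi^2}{1-c^2(2\Phi-1)^2},$$
which proves the remaining claims of Theorem 3.

For Theorem 4 it suffices to show that $\kappa<4/\sqrt\pi$. The substitution $q\mapsto1-q$ shows that $\kappa$ is even, so take $0\le c<1$. Call the three terms in (4) $\kappa_1$, $\kappa_2$ and $\kappa_3$.

Symmetrizing in $q$ gives
$$\kappa_1=2\int_0^1\frac{q(1-q)\,dq}{1-c^2(2q-1)^2}\le\frac12 .$$

Put $\omega=(1-c)/(1+c)$. Then $q_c\le1/2$ and $q_c\le-\log(1-q_c)=\omega\log(1/q_c)$. It follows that $q_c^2\le\omega/e$ and $q_c^3\le4\omega^2/e^2$. Hence
$$\kappa_2\le\frac{2q_c^2}{1-c}+\frac{8c\,q_c^3}{3(1-c)^2}\le\frac2{e(1+c)}+\frac{32c}{3e^2(1+c)^2}.$$

In $\kappa_3$, substitute $s=(1-c)\log q-(1+c)\log(1-q)$. Then $ds=h_c\,dq/\{q(1-q)\}$ and $1-q\le e^{-s/(1+c)}$, so
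$$\kappa_3=\frac2{(1+c)^2}\int_0^\infty(1-q)^2\,ds\le\frac1{1+c}.$$

Since $32/(3e^2)<1+2/e$, these bounds give
$$\kappa\le\frac12+\Big(1+\frac2e\Big)\frac{1+2c}{(1+c)^2}\le\frac32+\frac2e<2.24<\frac4{\sqrt\pi}.\qquad∎$$

## References

Baines, P., Meng, X.-L. and Xie, X. The interwoven EM algorithm. Unpublished manuscript, as described in Wong et al. (2014).

Caprio, R. and Johansen, A. M. (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.

Chizat, L., Peyré, G., Schmitzer, B. and Vialard, F.-X. (2018). An interpolating distance between optimal transport and Fisher–Rao metrics. *Found. Comput. Math.* **18** 1–44.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

Kondratyev, S., Monsaingeon, L. and Vorotnikov, D. (2016). A new optimal transport distance on the space of finite Radon measures. *Adv. Differential Equations* **21** 1117–1164.

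Liero, M., Mielke, A. and Savaré, G. (2018). Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* **211** 969–1117.

Luise, G. and Savaré, G. (2019). Contraction and regularizing properties of heat flows in metric measure spaces. arXiv:1904.09825.

Meng, X.-L. and van Dyk, D. (1997). The EM algorithm—an old folk-song sung to a fast new tune. *J. Roy. Statist. Soc. Ser. B* **59** 511–567.

Papaspiliopoulos, O., Roberts, G. O. and Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* **22** 59–73.

Parmas, P. and Sugiyama, M. (2021). A unified view of likelihood ratio and reparameterization gradients. *AISTATS*. arXiv:2105.14900.

Ryde, F. (1999). Smoothly broken power law spectra of gamma-ray bursts. *Astrophys. Lett. Commun.* **39** 281–284.

Tan, L. S. L. (2017). Efficient data augmentation techniques for Gaussian state space models. arXiv:1712.08887.

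Wong, R. K. W., Baines, P., Aue, A., Lee, T. C. M. and Kashyap, V. L. (2014). Automatic estimation of flux distributions of astrophysical source populations. *Ann. Appl. Stat.* **8** 1690–1712.

Yu, Y. and Meng, X.-L. (2011). To center or not to center: That is not the question. *J. Comput. Graph. Statist.* **20** 531–570.
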